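\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{The ensemble sampled by a Hugoniot feedback:\\
Thermodynamic limit for Lennard-Jones systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

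\begin{abstract}
Shocked states of matter are often computed from a single trajectory, whose thermostat is driven by the instantaneous violation of the Rankine-Hugoniot relation. Maillet and Stoltz pointed out that the ensemble generated in this way is unknown, and might depend on the parameters and on the initial condition. We identify it in the thermodynamic limit, for Langevin dynamics with a smoothly cut off Lennard-Jones interaction in dimension three. When the feedback frequency is a suitable negative power of the number of particles, a trajectory started from any state of extensive energy finds a Hugoniot temperature in polynomial time. For an exponentially long time, it stays close to the typical states of the canonical ensemble at the current temperature. No mixing property is assumed, and phase transitions are allowed. The main step is a functional inequality with a polynomial constant, valid at all densities and temperatures.
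\end{abstract}

The equilibrium state left behind by a shock wave is tied to the state ahead of it by a relation between energy, pressure and volume. At a given compression, this relation is an equation for the temperature. Hugoniostat methods~\cite{MMS} solve it during the simulation: the system is heated when its energy is too low for the relation to hold, and cooled in the opposite case.

Maillet and Stoltz~\cite{MS} raised a basic objection to such methods. The feedback destroys the invariance of the canonical measure, and nothing explicit replaces it. It is then unclear whether the outcome depends on the initial condition or on the parameters, and whether the thermostat variable is a thermodynamic temperature at all. They observed that a Langevin thermostat does not remove the difficulty.

We answer these questions for the Langevin version of the method, for large systems and polynomially slow feedback. The obstacle is that Hugoniot curves run through compressed crystals, dense liquids and melting transitions. No estimate of the mixing time is available there, and polynomial mixing is not even expected at phase coexistence. We show that mixing is not needed. At any density and temperature, an event which is exponentially unlikely at equilibrium becomes exponentially unlikely for the dynamics after a polynomial time, and the degree of the polynomial is an absolute constant.

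Section~\ref{sec:setting} describes the model, its thermodynamics and earlier work. The results are stated in Section~\ref{sec:results}, and their meaning for Hugoniot curves is discussed in Section~\ref{sec:curves}. All proofs are gathered in Section~\ref{sec:proofs}.

\section{Setting of the problem}
\label{sec:setting}

We consider $N$ particles of unit mass in the periodic box $\cD=L_1\mathbb{T}\times L_2\mathbb{T}\times L_3\mathbb{T}$, where $L_a=l_aN^{1/3}$ and the $l_a>0$ are fixed. The volume per particle is $\cV=l_1l_2l_3$. We set $k_{\rm B}=1$ and $\beta=1/T$. Let $q_{ij}$ be the shortest representative of $q_i-q_j$, and $r_{ij}=|q_{ij}|$. The Hamiltonian is
\[
H(q,p)=\frac12|p|^2+V(q),\qquad V(q)=\sum_{i<j}v(r_{ij}).
\]

\begin{assumption}
\label{ass:v}
The function $v$ is smooth on $(0,\infty)$, vanishes on $[1,\infty)$, and
\[
\left|\frac{d^k}{dr^k}\big(v(r)-r^{-12}\big)\right|\le Cr^{-6-k},\qquad r>0,\quad 0\le k\le 3 .
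\]
\end{assumption}

This assumption is in force throughout. In suitable units, it covers the Lennard-Jones potential with a smooth cut-off at any distance. The canonical measure is $\pi_T\propto\e^{-\beta H}dq\,dp$, and $\mu_T$ is its position marginal. The diagonal entries of the pressure tensor are
\[
P_{aa}=\frac{1}{|\cD|}\Big(\sum_i p_{i,a}^2-W_a\Big),\qquad
W_a=\sum_{i<j}v'(r_{ij})\frac{q_{ij,a}^2}{r_{ij}} .
\]
Sets and functions are called \emph{symmetric} when they are Borel and invariant under relabelling of the particles.

\subsection{Equilibrium thermodynamics}

We use the classical theorem on the thermodynamic limit for stable and tempered interactions~\cite[Section~3.4]{Ruelle}. Let $\Lambda_n\subset\mathbb{R}^3$ be boxes of bounded aspect ratios with $|\Lambda_n|/n\to\cV$. Then, with free boundary conditions, the limit
\begin{equation}
\label{eq:psi}
\psi(\cV,\beta)=\lim_{n\to\infty}\frac1n\ln\Big(\frac1{n!}\int_{\Lambda_n^n}\e^{-\beta V}\Big)
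\end{equation}
exists, is finite and does not depend on the shape of the boxes. It is concave in $\cV$ and convex in $\beta$. By convexity, the convergence is locally uniform in $\beta$.

The macroscopic pressure and energies are
\[
\cP(T)=T\,\partial_\cV\psi,\qquad
\cE_-(T)=\frac{3T}2-\partial_\beta^+\psi,\qquad
\cE_+(T)=\frac{3T}2-\partial_\beta^-\psi .
\]
The functions $\cE_-\le\cE_+$ are the left and right limits of an increasing function of $T$. They differ where the energy jumps. Denote by $\cS_\varepsilon(T)$ the set of states such that
\[
\Big|\frac{|p|^2}{3N}-T\Big|\le\varepsilon,\qquad
\max_a|P_{aa}-\cP(T)|\le\varepsilon,\qquad
\cE_-(T)-\varepsilon\le\frac HN\le\cE_+(T)+\varepsilon .
\]
The next statement is essentially classical (see~\cite{FL,Ruelle70}). A short proof is included.

\begin{proposition}
\label{prop:eq}
The derivative $\partial_\cV\psi$ exists, and $\cP$ is continuous. For all $T,\varepsilon>0$ there is $\delta>0$ such that $\pi_T(\cS_\varepsilon(T))\ge1-\e^{-\delta N}$ for large $N$.
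\end{proposition}

\subsection{The Hugoniot feedback}

Let $(\cE_0,\cP_0,\cV_0)$ describe the material ahead of the shock. The Rankine-Hugoniot relation $\cE-\cE_0=\frac12(\cP+\cP_0)(\cV_0-\cV)$ is associated with the observable
\[
A=H-N\cE_0-\frac N2(P+\cP_0)(\cV_0-\cV).
\]
Here $P=P_{11}$ for a uniaxial compression, and $P=\frac13\sum_aP_{aa}$ for an isotropic one. The macroscopic counterparts of $A/N$ are
\[
\cA_\pm(T)=\cE_\pm(T)-\cE_0-\frac12(\cP(T)+\cP_0)(\cV_0-\cV).
\]
Our only hypothesis on the equation of state is that a solution has been bracketed.

\begin{assumption}
\label{ass:bracket}
There is an interval $I=[T_{\min},T_{\max}]\subset(0,\infty)$ with $\cA_+(T_{\min})<0<\cA_-(T_{\max})$.
\end{assumption}

The function $\cA_+$ is upper semicontinuous and $\cA_-$ is lower semicontinuous. The set of \emph{Hugoniot temperatures}
\[
\cT=\{T\in I:\ \cA_-(T)\le0\le\cA_+(T)\}
\]
is therefore compact, nonempty and contained in the interior of $I$.

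The Langevin form of the Hugoniostat, written down in~\cite[Section~1.4.2]{MS}, consists of the equations
\begin{equation}
\label{eq:langevin}
dq_t=p_t\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\xi p_t\,dt+\sqrt{2\xi T_t}\,dB_t,
\end{equation}
\begin{equation}
\label{eq:feedback}
\frac{dT_t}{dt}=-\nu\,\frac{A(q_t,p_t)}{N}.
\end{equation}
Here $B$ is a standard Brownian motion in $\mathbb{R}^{3N}$, $\xi>0$ is a fixed friction and $\nu>0$ is a frequency. We write $X_t=(q_t,p_t)$. The usual energy estimate excludes explosions as long as $T_t\in I$. The question left open in~\cite{MS} is
\[
\fbox{Which ensemble does \eqref{eq:langevin}--\eqref{eq:feedback} sample, and what is the meaning of $T_t$?}
\]

\subsection{Previous results}

\subsubsection{Feedback dynamics}

Maillet and Stoltz replace $A(X_t)$ in~\eqref{eq:feedback} by its expectation, which restores a canonical stationary state. They prove exponential convergence of this nonlinear process at fixed $N$. Their proof is for overdamped dynamics, bounded smooth $V$ and $A$, and data near the fixed point. The gain must be small in terms of a logarithmic Sobolev or Poincar\'e constant. The method was later applied to detonation products~\cite{BMDS}. When the control parameters are Lagrange multipliers, related algorithms are analyzed in~\cite{CKK} under convexity or logarithmic Sobolev assumptions. We know of no published result on~\eqref{eq:langevin}--\eqref{eq:feedback} for large interacting systems.

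\subsubsection{Dynamics at a fixed temperature}

Langevin dynamics with singular repulsion is exponentially ergodic for each $N$~\cite{HM}. The quantitative version in~\cite{BGH}, for a confined system, gives the rate $c/\max(N^m,\rho)$ for some $m$, where $\rho$ is a local Poincar\'e constant which is not estimated.

The idea that the free energy per particle relaxes irrespective of phase transitions goes back to Holley~\cite{Holley} for lattice spins. It is also present in the block estimates used for hydrodynamic limits~\cite{GPV,OV}, and the entropy argument of Section~\ref{sec:B} belongs to this tradition. The additional difficulties here are that energy barriers are unbounded, that the initial state is a single point, and that the temperature depends on the trajectory.

\section{The feedback dynamics for large systems}
\label{sec:results}

In the statements below, $\kappa\ge5$ and $\kappa_0$ are \emph{absolute} constants. The other constants, and the meaning of ``$N$ large'', may depend on the model and on the quantities fixed at the beginning of each statement. Assumption~\ref{ass:bracket} is used only in Theorem~\ref{thm:main}. Elsewhere, $I$ is any compact interval of positive temperatures.

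\subsection{Convergence to the Hugoniot state}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:v} and~\ref{ass:bracket} hold. Fix $M,\varepsilon>0$ and an initial temperature in the interior of $I$. There are $C,c>0$ with the following property. Let $N$ be large, $0<\nu\le N^{-2\kappa}$, and let $X_0$ be any state with $H(X_0)\le MN$. Then, with probability at least $1-\e^{-cN}$, the solution of~\eqref{eq:langevin}--\eqref{eq:feedback} satisfies:
\begin{itemize}
\item[(i)] $T_t$ stays in the interior of $I$ for $t\le\e^{cN}$;
\item[(ii)] for every $t\in[2N^\kappa,\e^{cN}]$, $X_t\in\cS_\varepsilon(T)$ for some $T\in I$ with $|T-T_t|\le\varepsilon$;
\item[(iii)] the set of times $t\le\e^{cN}$ such that $\dist(T_t,\cT)\ge\varepsilon$ has measure at most $C/\nu$.
\end{itemize}
Suppose in addition that $\cT=\{T^*\}$, and let $S$ be any symmetric set with $\pi_{T^*}(S)\ge1-\e^{-\varepsilon N}$. Then, with probability at least $1-\e^{-cN}$,
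\begin{equation}
\label{eq:unique}
|T_t-T^*|\le\varepsilon\quad\text{and}\quad\dist(X_t,S)\le\frac1N
\qquad\text{for all }t\in[C/\nu,\e^{cN}].
\end{equation}
\end{theorem}

The distance in~\eqref{eq:unique} is the Euclidean distance on the full phase space. Since $S$ is arbitrary, the statement is an equivalence of ensembles: up to a perturbation of size $1/N$, the trajectory has every prescribed property that holds with exponentially high probability under $\pi_{T^*}$.

The identification of the ensemble does not use the form of the feedback. It comes from the following result.

\begin{theorem}
\label{thm:slow}
Fix $M,\delta>0$. There are $C,c>0$ with the following property for large $N$. Let $X_t$ solve~\eqref{eq:langevin} with $H(X_0)\le MN$, where $T_t\in I$ is any adapted, absolutely continuous process such that
\begin{equation}
\label{eq:slow}
\Big|\frac{dT_t}{dt}\Big|\le MN^{-2\kappa}\Big(1+\sup_{s\le t}\frac{|H(X_s)|}{N}\Big).
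\end{equation}
Let $\bar T\in I$, and let $S$ be symmetric with $\pi_{\bar T}(S)\ge1-\e^{-\delta N}$. Then, with probability at least $1-\e^{-cN}$, one has $H(X_t)\le CN$ for all $t\le\e^{cN}$, and
\[
\dist(X_t,S)\le\frac1N\qquad\text{for all }t\in[2N^\kappa,\e^{cN}]\text{ such that }|T_t-\bar T|\le c .
\]
\end{theorem}

Condition~\eqref{eq:slow} also covers updates based on averages of past values of $A$, such as the binned rule of~\cite[Section~3.1]{MS}, as long as the temperature stays in $I$.

\subsection{Relaxation at an arbitrary state point}

Theorem~\ref{thm:slow} rests on an estimate for the ordinary Langevin dynamics.

\begin{theorem}
\label{thm:relax}
For each $M>0$ there is $M'$ such that the following holds for all $\varepsilon>0$ and $N$ large. Let $X_t$ solve~\eqref{eq:langevin} at a constant temperature $T\in I$, with $H(X_0)\le MN$. Then, for all $t\ge N^\kappa$ and all symmetric sets $S$,
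\begin{equation}
\label{eq:relax}
\PP(X_t\in S)\le\e^{\varepsilon N}\pi_T(S)^{1/2}+\e^{-N}.
\end{equation}
Moreover, $\PP\big(\sup_{t\le\e^N}H(X_t)>M'N\big)\le\e^{-N}$.
\end{theorem}

In particular, a macroscopic state with an extensive excess of free energy has a lifetime at most polynomial in $N$. This applies whether the state is a supercooled liquid, a glass or a sheared crystal. In the proof, the logarithmic Sobolev or Poincar\'e assumption of~\cite{MS} is replaced by an inequality of super-Poincar\'e type~\cite{Wang}, which always holds.

\begin{theorem}
\label{thm:ineq}
Fix $M,\varepsilon>0$. For large $N$, all $T\in I$ and all symmetric $g\in\mathrm C^1(\cD^N)$ with $g\ge0$,
\[
\int g^2\,d\mu_T\le N^{\kappa_0}\Big(\int|\nabla g|^2d\mu_T+\int_{\{V>MN\}}g^2\,d\mu_T\Big)+\e^{\varepsilon N}\Big(\int g\,d\mu_T\Big)^2 .
\]
\end{theorem}

The main threat to this inequality comes from highly compressed clusters. They may carry an energy of order $N$, and their particles may face barriers much larger than $\ln N$. We show that, whenever two particles are too close, some particle can lower the energy by an amount of order $\ln N$ while crossing a barrier of the same order (Lemma~\ref{lem:descent}). This allows a comparison of the diffusion with a dynamics in which particles jump to arbitrary positions. For that dynamics, entropy estimates apply.

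\begin{remark}[Limitations]
The exponent $\kappa$ given by the proof is very large, and the threshold on $N$ is not explicit. Frequencies $\nu$ independent of $N$, which are used in practice, are not covered. Neither is the deterministic Nos\'e-Hoover form of the Hugoniostat. Finally, \eqref{eq:relax} does not assert convergence in total variation.
\end{remark}

\section{Consequences for Hugoniot curves}
\label{sec:curves}

\paragraph{Meaning of the temperature.}
By Theorem~\ref{thm:main}(ii), $T_t$ is asymptotically both the kinetic temperature and the temperature entering the equation of state. When $\cT=\{T^*\}$, the limit does not depend on $\xi$, on $\nu$ or on the initial data. The initial state may be a compressed perfect lattice, as in the simulations of~\cite{MS}.

\paragraph{Phase transitions.}
If the energy jumps at $T^*$, the temperature alone does not determine the shocked state. The feedback then selects the correct energy. Indeed, \eqref{eq:feedback} and~(i) give
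\[
\Big|\frac1\Delta\int_t^{t+\Delta}\frac{A(X_s)}N\,ds\Big|\le\frac{|I|}{\nu\Delta}.
\]
Suppose that $\cT=\{T^*\}$, and average $H/N$ over an interval of length $1/(\varepsilon\nu)$ contained in $[C/\nu,\e^{cN}]$. The result is $\cE_0+\frac12(\cP(T^*)+\cP_0)(\cV_0-\cV)$, up to an error which vanishes with $\varepsilon$.

\paragraph{Uniaxial compressions.}
The set $\cT$ depends on the box only through $\cV$, and the three stresses $P_{aa}$ become equal. Uniaxial and isotropic compressions therefore produce the same Hugoniot curve in the regime of Theorem~\ref{thm:main}. An elastic branch, on which these stresses differ, can only be transient. This agrees with the nucleation picture of~\cite{SBK}.

\section{Proofs}
\label{sec:proofs}

Throughout, $N$ is large and the estimates are uniform in $T\in I$. The letters $C,c$ denote positive constants independent of $N$, which may depend on the energy bound $M$.

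\subsection{Elementary bounds}

Set $r_i=\min(1,\min_{j\ne i}r_{ij})$ and $h_i(x)=\sum_{j\ne i}v(|x-q_j|)$. Tile $\cD$ by congruent cells $Q$ with sides in $[1/4,1/2]$, and let $n_Q$ be the number of particles in $Q$.

\paragraph{Packing.}
If $x,y_1,y_2,\dots\in\mathbb{R}^3$ are at mutual distances at least $\delta$, counting points in dyadic shells gives
\begin{equation}
\label{eq:pack}
\sum_j|x-y_j|^{-\alpha}\le C_\alpha\delta^{-\alpha},\qquad\alpha>3,
\end{equation}
where $C_\alpha$ depends only on $\alpha$.

\paragraph{Stability.}
The balls $B(q_i,r_i/2)$ are disjoint. Any $n$ particles of one cell therefore satisfy $\sum r_i^3\le C$, and by Jensen's inequality
\begin{equation}
\label{eq:cell}
\sum r_i^{-12}\ge cn^5 .
\end{equation}
Moreover $v(r)\ge\frac12r^{-12}-C$ for $r<1$, and at most $C\sum_Qn_Q^2$ pairs have $r_{ij}<2$. Absorbing $n_Q^2$ into $n_Q^5$ yields
\begin{equation}
\label{eq:stab}
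\sum_{i<j,\ r_{ij}<2}r_{ij}^{-12}+\sum_ir_i^{-12}+\sum_Qn_Q^5\le C(V+CN).
\end{equation}
In particular $V\ge-CN$ and $|A|\le C(|H|+N)$. On $\{V\le MN\}$ we have $|\nabla V|\le CN^{13/12}$ and $|\nabla^2V|\le CN^{7/6}$. On the same set, H\"older's inequality gives, for any family of at most $\delta N$ cells,
\begin{equation}
\label{eq:faces}
\#\{\text{pairs with }r_{ij}<1\text{ having a particle in one of these cells}\}\le C\delta^{3/5}N .
\end{equation}

\paragraph{Room for one more particle.}
Suppose that at most $s|D|$ particles lie within distance $1$ of a set $D$, with $s\ge1$. Remove balls of radius $cs^{-1/3}$ around them, of total volume at most $|D|/2$. The integral of $\sum_j|x-q_j|^{-12}\one_{|x-q_j|<1}$ over the rest of $D$ is at most $Cs^4|D|$. By Markov's inequality,
\begin{equation}
\label{eq:room}
\Big|\Big\{x\in D:\ \sum_j|x-q_j|^{-12}\one_{|x-q_j|<1}\le Cs^4\Big\}\Big|\ge\frac{|D|}4 .
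\end{equation}

\paragraph{Partition functions.}
Let $Z_N=\frac1{N!}\int_{\cD^N}\e^{-\beta V}$. Stability gives $Z_N\le\e^{CN}$, and inserting the particles one by one with~\eqref{eq:room} gives $Z_N\ge\e^{-CN}$. Both bounds are locally uniform in $\beta$. Since $\ln Z_N$ is convex in $\beta$, we obtain
\begin{equation}
\label{eq:Z}
\int\e^{\beta H/2}d\pi_T\le\e^{CN},\qquad
\frac{d\pi_T}{d\pi_{\bar T}}\le\e^{C|T-\bar T|N}\quad\text{on }\{H\le MN\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:eq}}

We first check that $N^{-1}\ln Z_N\to\psi$. Confining the particles to a box of sides $L_a-1$ gives the lower bound. For the upper bound, cut the torus open. On $\{V\le MN\}$ this raises the energy by at most $CN^{4/5}$, by~\eqref{eq:faces} and $v\ge-C$. The set $\{V>MN\}$ contributes at most $(\e\cV)^N\e^{-\beta MN}$ to $Z_N$, which is negligible for large $M$.

Now $\int\e^{sV}d\mu_T=Z_N(\beta-s)/Z_N(\beta)$. By Chernoff's bound, $V/N$ concentrates exponentially on $[-\partial_\beta^+\psi,-\partial_\beta^-\psi]$.

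Next stretch the box and the configuration by a factor $\e^s$ in the direction $a$, with $|s|\le1/2$. By~\eqref{eq:stab}, the new energy is $V+sW_a+O(s^2N)$ on $\{V\le MN\}$. Let $Z_N^s$ be the partition function of the stretched box, and $y$ any supergradient of $\psi(\cdot,\beta)$ at $\cV$. Then
\[
\int_{\{V\le MN\}}\e^{s(N-\beta W_a)}d\mu_T\le\e^{Cs^2N}\frac{Z_N^s}{Z_N}\le\exp\big(N[s\cV y+Cs^2+o(1)]\big).
\]
Taking $s$ small of either sign shows that $1-\beta W_a/N$ concentrates exponentially at $\cV y$. Hence $y$ is unique. The momenta are independent Gaussian variables, so the bound on $\pi_T(\cS_\varepsilon(T))$ follows. Finally, $\cP$ is continuous because derivatives of concave functions converge when the functions converge pointwise to a differentiable limit. \qed

\subsection{Proof of Theorem~\ref{thm:ineq}}

Write $\mu=\mu_T$, and let $\mu_i\propto\e^{-\beta h_i(x)}dx$ be the conditional law of $q_i$ given the other positions. The heat-bath Dirichlet form is
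\[
\cQ(g)=\sum_{i=1}^N\int\Var_{\mu_i}(g)\,d\mu .
\]
We shall prove two estimates. First, for an absolute constant $\kappa_1$ and all $g\in\mathrm C^1(\cD^N)$,
\begin{equation}
\label{eq:A}
\cQ(g)\le N^{\kappa_1}\int|\nabla g|^2d\mu+2N\int_{\{V>MN\}}g^2d\mu+N^{-8}\int g^2d\mu .
\end{equation}
Second, for every symmetric $S\subset\{V\le MN\}$ with $\mu(S)\le\e^{-\varepsilon N}$,
\begin{equation}
\label{eq:B}
\cQ(\one_S)\ge N^{-2}\mu(S).
\end{equation}

They imply the theorem through Cheeger's argument~\cite{LS}. Let $b=\e^{\varepsilon N}\int g\,d\mu$ and $u=(g-b)_+\one_{\{V\le MN\}}$. By Markov's inequality, \eqref{eq:B} applies to the level sets of $u$. The Cauchy-Schwarz inequality then gives
\[
N^{-2}\int u^2d\mu\le\int_0^\infty\cQ(\one_{\{u^2>t\}})\,dt\le\Big(2N\cQ(u)\int u^2d\mu\Big)^{1/2},
\]
that is, $\int u^2d\mu\le2N^5\cQ(u)$. Since $\cQ(u)\le2\cQ(g)+2N\int_{\{V>MN\}}g^2d\mu$, we get
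\[
\int g^2d\mu\le8N^5\cQ(g)+(8N^6+1)\int_{\{V>MN\}}g^2d\mu+2b^2 .
\]
Insert~\eqref{eq:A} and absorb its last term. This proves the theorem, because $\varepsilon$ is arbitrary.

\subsubsection{Lowering the energy by moving one particle}

Set $K=100\,T\ln N$ and $r_*=K^{-1/12}$. Particle $i$ is called \emph{crowded} if $r_i<r_*$.

\begin{lemma}
\label{lem:descent}
There is an absolute constant $\Gamma$ such that the following holds for large $N$. Suppose that $V(q)\le MN$ and that some particle is crowded. Then there exist $i$ and a continuous path starting at $q_i$, along which $h_i\le h_i(q_i)+\Gamma K$, and at the end of which $h_i\le h_i(q_i)-K/2$.
\end{lemma}

The proof is an alternative. Either a particle is mechanically unstable, or the density cannot rise abruptly at the edge of the crowded region, and then a particle can be pulled out of that region. The bound on the density is a discrete relative of the doubling property of nonnegative adjoint solutions of elliptic equations~\cite{FS}.

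\paragraph{Choice of a particle at the edge.}
By~\eqref{eq:stab}, there are at most $CN/K$ crowded particles. The points within distance $K^{3/10}$ of them occupy a volume $o(N)$. By~\eqref{eq:room}, there is a point $x_0$ outside this region such that $\sum_j|x_0-q_j|^{-12}\one_{|x_0-q_j|<1}\le C$.

Extend the configuration periodically to $\mathbb{R}^3$; in this proof, indices run over the extended configuration. Let $q_1$ be a crowded particle closest to $x_0$. Set
\[
R=|x_0-q_1|\ge K^{3/10},\qquad e=(x_0-q_1)/R,\qquad x(t)=q_1+te .
\]
For $0<t\le R$, the open ball $B(x(t),t)$ contains no crowded particle.

\paragraph{Local instabilities.}
Call $i$ \emph{tight} if $r_i<\theta:=K^{-1/9}$. Tight particles are crowded. Let $R_0\ge1$ be a large constant, chosen below. For tight $i$, define
\[
\rho_i=|x(R_0)-q_i|\ge R_0,\qquad e_i=\frac{x(R_0)-q_i}{\rho_i},\qquad
\varphi_i(t)=h_i(q_i+te_i),\qquad\sigma_i=\sum_{j\sim i}r_{ij}^{-14},
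\]
where $j\sim i$ means $0<r_{ij}<2$. For $|t|\le r_i/2$, we have $|\varphi_i''|\le C\sigma_i$ and $|\varphi_i'''|\le C\sigma_i/r_i$.

Let $\lambda=1/168$. If $\varphi_i'(0)<-\lambda r_i^2\sigma_i$, then $\varphi_i$ decreases on $[0,cr_i^2]$ by at least $cr_i^4\sigma_i\ge cr_i^{-10}\ge K$. If $\varphi_i''(0)<-\sigma_i$, then $\varphi_i$ decreases by at least $cr_i^2\sigma_i\ge K$ over a distance $cr_i$, in a direction where its initial slope is nonpositive. In both cases the decrease is monotone, and the lemma holds.

We may therefore assume that $\varphi_i'(0)+\lambda r_i^2\varphi_i''(0)\ge-2\lambda r_i^2\sigma_i$ for every tight $i$. With $u_{ij}=e_i\cdot(q_i-q_j)$, Assumption~\ref{ass:v} gives
\[
\varphi_i'(0)=\sum_{j\sim i}\big[-12u_{ij}r_{ij}^{-14}+O(r_{ij}^{-7})\big],\qquad
\varphi_i''(0)=-12\sigma_i+\sum_{j\sim i}\big[168u_{ij}^2r_{ij}^{-16}+O(r_{ij}^{-8})\big].
\]
Since $r_i\le r_{ij}$ and $r_i^2\sigma_i\ge r_i^{-12}$, it follows that
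\begin{equation}
\label{eq:stable}
10\lambda\,r_i^{-12}\le\sum_{j\sim i}\big[(u_{ij}^2-12u_{ij})r_{ij}^{-14}+Cr_{ij}^{-7}\big].
\end{equation}

\paragraph{A bound on the density near $q_1$.}
Multiply~\eqref{eq:stable} by $\omega_i=\e^{-\rho_i}$ and sum over the tight particles. All sums converge absolutely. Put $Y=\sum_{i\text{ tight}}\omega_ir_i^{-12}$.

Consider two tight particles $i\sim j$, with $r=r_{ij}$ and $z=\rho_j-\rho_i\in[0,r]$. The law of cosines gives
\[
u_{ij}=z-\frac{r^2-z^2}{2\rho_i},\qquad u_{ji}=-z-\frac{r^2-z^2}{2\rho_j}.
\]
As $1-\e^{-z}\ge z/3$ on $[0,2]$,
\[
\omega_iu_{ij}+\omega_ju_{ji}\ge\omega_i\Big(\frac{z^2}3-\frac{r^2}{R_0}\Big),\qquad
\omega_iu_{ij}^2+\omega_ju_{ji}^2\le4\omega_i\Big(z^2+\frac{r^2}{R_0}\Big).
\]
The terms in $z^2$ cancel. Through the first term in the bracket of~\eqref{eq:stable}, the pair thus contributes at most $16\,\omega_ir^{-12}/R_0$. Assign each pair to a particle of the pair with the smaller nearest-neighbour distance. The two weights differ by a factor at most $\e^2$, so that by~\eqref{eq:pack} these contributions add up to at most $CY/R_0$.

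In the same way, the terms $Cr_{ij}^{-7}$, for all $j$, add up to at most $C\sum\omega_ir_i^{-7}\le C\theta^5Y$. For each tight $i$, the particles $j$ which are not tight contribute at most $C\theta^{-13}\omega_i$ through the first term, again by~\eqref{eq:pack}. Finally, \eqref{eq:cell} and H\"older's inequality over the cells give $\sum_{i\text{ tight}}\omega_i\le CY^{1/5}$. Altogether,
\[
10\lambda Y\le C(R_0^{-1}+\theta^5)Y+C\theta^{-13}Y^{1/5},
\]
with $C$ independent of $R_0$. Fixing $R_0$ large, we find $Y\le C\theta^{-65/4}$. A tight particle $j$ within distance $4$ of $q_1$ has weight at least $\e^{-R_0-4}$, and so $r_j\ge cK^{-65/432}$. Hence
\begin{equation}
\label{eq:sep}
r_j\ge K^{-2/13}\qquad\text{for every particle with }|q_j-q_1|<4 .
\end{equation}

\paragraph{Extraction of particle $1$.}
Let $\mathcal C$ be the set of crowded $j\ne1$ with $r_{1j}<4$. The remaining crowded particles $j\neq 1$ are at distance at least $\max(t,4-t)\ge2$ from $x(t)$, and play no role. Define
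\[
\Phi(x)=\sum_{j\in\mathcal C}|x-q_j|^{-12},\qquad\Psi(x)=\sum_{j\in\mathcal C}|x-q_j|^{-14}.
\]
The nearest neighbour of $q_1$ belongs to $\mathcal C$, so that $\Phi(q_1)\ge K$.

Let $j\in\mathcal C$, $r=r_{1j}$ and $d=|x(t)-q_j|$. Since $|q_j-x_0|\ge R$,
\[
d^2\ge r^2-\frac{tr^2}R+t^2\ge r^2\Big(1-\frac{r^2}{2R^2}\Big)+\frac{t^2}2 .
\]
Therefore $d^{-12}+3t^2d^{-14}\le(d^2-t^2/2)^{-6}\le r^{-12}+CR^{-2}r^{-10}$. Summing with~\eqref{eq:pack} and~\eqref{eq:sep} gives
\begin{equation}
\label{eq:gain}
\Phi(x(t))+3t^2\Psi(x(t))\le\Phi(q_1)+CK^{20/13-3/5}=\Phi(q_1)+o(K).
\end{equation}

We now deform the segment from $q_1$ to $x_0$ so as to avoid the uncrowded particles. Let $a=a_0r_*$, where $a_0\le1/8$ is a small absolute constant. Suppose that an uncrowded particle is at distance less than $a/2$ from the segment, and let $x(t_0)$ be its projection. Then $r_*/2\le t_0-a$ and $t_0+a\le R$. Choose a unit vector $e'$ orthogonal to both $e$ and $\nabla\Phi(x(t_0))$, and replace the part $|t-t_0|\le a$ of the segment by the broken line
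\[
x(t_0-a)\ \to\ x(t_0-a)+ae'\ \to\ x(t_0+a)+ae'\ \to\ x(t_0+a).
\]
Different detours are disjoint.

On $B(x(t_0),2a)$, the distance to each particle of $\mathcal C$ is at least $r_*/2$ and varies by a factor at most $2$. On this ball, $|e'\cdot\nabla\Phi|\le C_0a\Psi(x(t))$ for any $|t-t_0|\le a$, where $C_0$ is absolute. For $a_0$ small, we deduce
\[
\Phi(x(t)+se')\le\Phi(x(t))+C_0a^2\Psi(x(t))\le\Phi(x(t))+3t^2\Psi(x(t)),\qquad0\le s\le a .
\]
By~\eqref{eq:gain}, $\Phi\le\Phi(q_1)+o(K)$ on the whole deformed path.

This path stays at distance at least $a/2$ from the uncrowded particles. By~\eqref{eq:pack}, they contribute at most $C_{12}(a_0/2)^{-12}K+o(K)$ to $h_1$. The path also stays at distance at least $K^{-2/13}/2$ from $\mathcal C$, so that the particles of $\mathcal C$ contribute $\Phi+O(K^{12/13})$. Similarly, $h_1(q_1)\ge\Phi(q_1)-o(K)\ge K-o(K)$. Since $h_1(x_0)\le C$, the lemma follows. \qed

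\subsubsection{Comparison of the Dirichlet forms: proof of~\eqref{eq:A}}

\paragraph{A Poincar\'e inequality along paths.}
Fix $i$ and the other positions, and regard $g$ as a function of $q_i$. If $h_i(x)\le N^2$, then $x$ is at distance at least $cN^{-1/6}$ from the other particles. Hence $h_i$ varies by at most $1$ on $B(x,2N^{-4})$. Write $x\to y$ if $h_i(x)<N^2/2$ and there is a path from $x$ to $y$ on which $h_i<h_i(x)+\Gamma'K$. Here $\Gamma'\ge\Gamma+1$ is a large absolute constant.

Tile $\cD$ by congruent closed boxes with sides in $[N^{-4}/2,N^{-4}]$. There are $O(N^{13})$ of them. Let $U$ be a union of boxes connected through faces. Apply the Poincar\'e inequality on pairs of adjacent boxes, and sum along chains of boxes. This gives
\[
\int_U\int_U(g(x)-g(y))^2dx\,dy\le N^{20}\int_U|\nabla_ig|^2 .
\]
For each integer $b$ with $|b|\le N^2$, apply this bound to the face-connected components of the family of boxes meeting $\{h_i\le b\}$. On these boxes $h_i\le b+1$. If $x\to y$, the two points lie in one component for $b=\lceil h_i(x)+\Gamma'K\rceil$. Summing over $b$, and using $\e^{\beta K}=N^{100}$, we obtain
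\begin{equation}
\label{eq:path}
\iint_{x\to y}(g(x)-g(y))^2\e^{-\beta h_i(x)}dx\,dy\le N^{\kappa_2}\int|\nabla_ig|^2\e^{-\beta h_i},\qquad\kappa_2=23+100\Gamma' .
\end{equation}

\paragraph{Configurations with a crowded particle.}
Let $G$ be the set of configurations without crowded particles. Let $q^{i,y}$ denote $q$ with $q_i$ replaced by $y$, and set
\[
U_i(q)=\{y:\ q_i\to y,\ h_i(y)\le h_i(q_i)-K/4\}.
\]
If $q\notin G$ and $V(q)\le MN$, Lemma~\ref{lem:descent} shows that some $U_i(q)$ contains a ball of radius $N^{-4}$. Therefore
\[
g(q)^2\le2N^{12}\sum_i\int_{U_i(q)}\big[(g(q)-g(q^{i,y}))^2+g(q^{i,y})^2\big]dy .
\]
We integrate with respect to $\mu$, and use~\eqref{eq:path} for the first term. For the second, $\e^{-\beta V(q)}\le N^{-25}\e^{-\beta V(q^{i,y})}$, while the sum over $i$ and the integral over $q_i$ cost a factor $CN^2$. Thus
\begin{equation}
\label{eq:crowded}
\int_{G^c\cap\{V\le MN\}}g^2d\mu\le2N^{12+\kappa_2}\int|\nabla g|^2d\mu+N^{-10}\int g^2d\mu .
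\end{equation}

\paragraph{Conclusion.}
Let $G_i=\{x:q^{i,x}\in G\}$. If two of the other particles are at distance less than $r_*$, then $G_i$ is empty and $\Var_{\mu_i}(g)\le\int_{G_i^c}g^2d\mu_i$.

Otherwise, every unit ball contains $O(K^{1/4})$ of the other particles. Hence $h_i\ge-K$ everywhere, and $h_i\ge K/4$ outside $G_i$. By~\eqref{eq:room}, $\int\e^{-\beta h_i}\ge cN$. The density of $\mu_i$ is thus at most $N^{100}$, and $\mu_i(G_i^c)\le CN^{-25}$. Any two points $x,y\in G_i$ can be joined by going around the disjoint balls $B(q_j,r_*/3)$, $j\ne i$. By~\eqref{eq:pack}, this shows that $x\to y$ if $\Gamma'$ is large enough. Consequently,
\[
\Var_{\mu_i}(g)\le N^{100}\iint_{x\to y}(g(x)-g(y))^2\mu_i(dx)\,dy+2\int_{G_i^c}g^2d\mu_i+CN^{-25}\int g^2d\mu_i .
\]
Integrating, summing over $i$, and using~\eqref{eq:path} and~\eqref{eq:crowded} proves~\eqref{eq:A}. \qed

\subsubsection{Entropy estimates: proof of~\eqref{eq:B}}
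\label{sec:B}

We may assume that $\mu(S)>0$. Set
\[
f=\mu(\cdot\,|S),\qquad E=\ln\frac1{\mu(S)}\ge\varepsilon N,\qquad\tau=\frac{\cQ(\one_S)}{\mu(S)} .
\]
Then $E$ is the relative entropy of $f$ with respect to $\mu$. For a $\sigma$-field $\cG$, let $\gamma=\mu(S|\cG)$. The conditional relative entropy given $\cG$ is $\ln(1/\gamma)$, and $\E_f[1/\gamma]\le\e^E$. Distinguishing whether or not $\gamma\ge\e^{-2E}$ gives $\ln(1/\gamma)\le3E(1-\gamma)+2E\e^{-2E}/\gamma$. Hence, for $F\in\cG$,
\begin{equation}
\label{eq:convert}
\E_f\Big[\one_F\ln\frac1\gamma\Big]\le\frac{3E}{\mu(S)}\,\E_\mu\big[\one_F\Var(\one_S|\cG)\big]+2E\e^{-E}.
\end{equation}

\paragraph{Random families of blocks.}
We use two large constants, $\ell$ and then an integer $k$. Divide the side $L_a$ into $\lfloor L_a/\ell\rfloor$ equal parts. This gives $m$ congruent blocks, whose sides tend to $\ell$ as $N\to\infty$. Let $\Av$ denote the average over the sets $J$ of $k$ blocks. For such a set, define:
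\begin{itemize}
\item $D_J$, the union of its blocks, and $n_J$, the number of particles in $D_J$;
\item $s_J$, such that $ks_J$ particles lie in $D_J$ or within distance $1$ of it;
\item $V_J$, the energy of the pairs having at least one particle in $D_J$;
\item $\cG_J$, the $\sigma$-field generated by the labels and positions of the particles outside $D_J$;
\item $\gamma_J=\mu(S|\cG_J)$ and $Z_J=\frac1{n_J!}\int_{D_J^{n_J}}\e^{-\beta V_J}$.
\end{itemize}
Note that $n_J$ and $s_J$ are $\cG_J$-measurable. Since $S$ is symmetric, $\gamma_J$ does not depend on the labels.

Fix $q\in S$. By~\eqref{eq:stab}, the number of particles within distance $1$ of a uniformly chosen block has a fifth moment at most $C_\ell$. Convex functions of a sample mean have smaller expectation without replacement than with replacement~\cite[Theorem~4]{Hoeffding}. The Marcinkiewicz-Zygmund inequality therefore gives, for $k$ large depending on $\ell$,
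\begin{equation}
\label{eq:moments}
\Av\Big|\frac{n_J}k-\frac Nm\Big|^5\le C_\ell k^{-5/2},\qquad
\Av\big[s_J^5\one_{s_J>k}\big]\le C_\ell k^{-5/2}.
\end{equation}
For the second bound, observe that $s_J$ is at most a sample mean whose expectation is at most $k/2$.

\paragraph{Factorization of the entropy.}
View $f$ and $\mu$ as laws of unlabelled configurations. Let $\Pi$ be the Poisson process of unit intensity, which is a product over the blocks. Let $R$ be the relative entropy of $f$ with respect to $\Pi$, and $R_J$ the mean conditional relative entropy in $D_J$ given the outside. By the chain rule and convexity, $R\le\frac mk\Av R_J$; this is Han's inequality~\cite{Han}. On the other hand,
\[
E=R-|\cD|+\beta\E_fV+\ln Z_N,\qquad
\E_f\ln\frac1{\gamma_J}=R_J-|D_J|+\beta\E_fV_J+\E_f\ln Z_J .
\]
All these terms are finite, and $\frac mk|D_J|=|\cD|$. Therefore
\begin{equation}
\label{eq:han}
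E\le\frac mk\Av\E_f\ln\frac1{\gamma_J}+\beta\,\E_f\Big[V-\frac mk\Av V_J\Big]+\E_f\Big[\ln Z_N-\frac mk\Av\ln Z_J\Big].
\end{equation}
In $\frac mk\Av V_J$, a pair inside one block has coefficient $1$, and any other pair has a coefficient in $[1,2]$. By~\eqref{eq:faces} and $v\ge-C$, the second term of~\eqref{eq:han} is at most $C\ell^{-3/5}N$.

For the third term, let $z(n)$ be the logarithm of the partition function, including the factor $1/n!$, of $n$ particles in a cube of side $\ell-2$ with free boundary conditions. Extend $z$ by linear interpolation. Distribute the $n_J$ particles as evenly as possible among such cubes, centered in the blocks of $J$. This gives $\ln Z_J\ge kz(n_J/k)$. By stability and~\eqref{eq:room}, $|z(n)|\le C_\ell(1+n^5)$. With $\bar n=N/m$, it follows that
\[
z(s)\ge z(\bar n)-C_\ell\big(|s-\bar n|+|s-\bar n|^5\big),\qquad s\ge0 .
\]
Letting $N\to\infty$ and then $\ell\to\infty$, both $z(\bar n)/\bar n$ and $N^{-1}\ln Z_N$ tend to $\psi(\cV,\beta)$, by~\eqref{eq:psi} and the proof of Proposition~\ref{prop:eq}. Using~\eqref{eq:moments}, we conclude that
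\begin{equation}
\label{eq:factor}
E\le\frac mk\Av\E_f\ln\frac1{\gamma_J}+\frac{\varepsilon N}4
\end{equation}
when $\ell$, then $k$, then $N$ are large.

\paragraph{Families with few particles.}
Suppose that $s_J\le k$. In this paragraph, constants may depend on $k$ and $\ell$. Let $\hat\mu\propto\e^{-\beta V_J}$ be the conditional law, given $\cG_J$, of the $n=n_J\le k^2$ inner particles. Let $\hat\mu_i$ be its one-particle conditional laws.

Say that $y\in D_J^n$ is \emph{free for} $x\in D_J^n$ if each $y_i$ is at distance at least $r_0$ from the other $y_j$, from all the $x_j$, and from the outer particles. If $r_0=r_0(k)$ is small, then for any two configurations at least half of $D_J^n$ is free for both. Hence, for bounded $g$,
\[
\Var_{\hat\mu}(g)\le C\iint_{y\text{ free for }x}(g(x)-g(y))^2\,\hat\mu(dx)\,dy .
\]
Pass from $x$ to $y$ through the configurations $x^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$. The potential $v$ is bounded below, and bounded on $[r_0,\infty)$. The density of $\hat\mu$ at $x$ is thus at most $C$ times its density at $x^{i-1}$. For the same reason, the density of $\hat\mu_i$ at $y_i$, given the other coordinates of $x^{i-1}$, is at least $c$. Telescoping gives
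\[
\Var_{\hat\mu}(g)\le C\sum_i\int\Var_{\hat\mu_i}(g)\,d\hat\mu .
\]
Conditioning on $\one_{q_i\in D_J}$, in addition to the other positions, can only reduce the mean conditional variance. Hence~\eqref{eq:convert} yields
\begin{equation}
\label{eq:good}
\E_f\Big[\one_{s_J\le k}\ln\frac1{\gamma_J}\Big]\le C_{k,\ell}E\tau+2E\e^{-E}.
\end{equation}

\paragraph{Families with many particles.}
Suppose that $s_J>k$. Let $\gamma_{i,J}$ be the conditional $\mu$-probability of $S$ given $(q_j)_{j\ne i}$ and $\one_{q_i\in D_J}$. Let $\bar Z$ be the mean of $\e^{-\beta V_J}$ over $D_J^{n_J}$, and $\bar Z_i$ the mean of $\e^{-\beta h_i}$ over $D_J$. Apply Han's inequality to the conditional law of $f$ given $\cG_J$, one particle at a time, with the uniform measure on $D_J^{n_J}$ as reference. As in~\eqref{eq:han}, this gives
\[
\ln\frac1{\gamma_J}\le\ln\bar Z+\E_f\Big[\beta V_J+\sum_{i:\,q_i\in D_J}\Big(\ln\frac1{\gamma_{i,J}}-\beta h_i(q_i)-\ln\bar Z_i\Big)\,\Big|\,\cG_J\Big].
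\]
The quantity $V_J-\sum_{q_i\in D_J}h_i(q_i)$ is minus the energy of the inner pairs. Since $v\ge-C$, both this quantity and $\ln\bar Z$ are at most $C(ks_J)^2\le Cks_J^5$. By~\eqref{eq:room}, $-\ln\bar Z_i\le Cs_J^4$, and there are at most $ks_J$ such terms. Applying~\eqref{eq:convert} to each $\gamma_{i,J}$, we find
\begin{equation}
\label{eq:bad}
\E_f\Big[\one_{s_J>k}\ln\frac1{\gamma_J}\Big]\le3E\tau+2NE\e^{-E}+Ck\,\E_f\big[s_J^5\one_{s_J>k}\big],
\end{equation}
with $C$ independent of $k$.

\paragraph{Conclusion.}
Insert~\eqref{eq:good} and~\eqref{eq:bad} into~\eqref{eq:factor}, and use~\eqref{eq:moments} with $k$ large. This gives
\[
E\le\frac{\varepsilon N}2+C_{k,\ell}NE\tau+CN^2E\e^{-E}.
\]
Since $E\ge\varepsilon N$, we get $\tau\ge c/N\ge N^{-2}$. This proves~\eqref{eq:B}, and completes the proof of Theorem~\ref{thm:ineq}. \qed

\subsection{Proof of Theorem~\ref{thm:relax}}

At a constant temperature, $\pi_T$ is invariant. By It\^o's formula, $\exp(\beta H(X_t)/2-3\xi Nt/2)$ is a supermartingale. Hence, for any $M_1$,
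\begin{equation}
\label{eq:doob}
\PP\Big(\sup_{t\le1}H(X_t)>M_1N\Big)\le\e^{(3\xi-\beta M_1)N/2}\,\E\,\e^{\beta H(X_0)/2}.
\end{equation}
Choose $M_1$ so that $\Omega_1=\{\sup_{t\le1}H(X_t)\le M_1N\}$ has probability at least $1-\e^{-3N}$.

\paragraph{The law at time $1$.}
We first show that, for symmetric $S$,
\begin{equation}
\label{eq:smooth}
\PP(X_1\in S,\ \Omega_1)\le\e^{CN}\pi_T(S)^{1/2}.
\end{equation}
Simplifying the dynamics on a short final time interval is a known way of obtaining densities~\cite{FP}. To get an exponent linear in $N$, we use a different interval for each particle.

Let $\chi\ge0$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $U_i=1+\sum_{j\ne i}\chi(r_{ij})r_{ij}^{-12}$, so that $|\nabla_iV|\le CU_i^2$. Let $m_i$ be the number of particles $j\sim i$. On $\Omega_1$, for $t\le1$, \eqref{eq:stab} gives
\[
\sum_i\Big|\frac d{dt}\ln U_i\Big|\le C\sum_i\sum_{j\sim i}\frac{|p_i|+|p_j|}{r_{ij}}\le C\sum_i\big(|p_i|^2+m_i^4+r_i^{-4}\big)\le CN .
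\]
Since $\sum_i\ln U_i\le CN$ initially, we get $\sum_i\sup_{t\le1}\ln U_i\le CN$. On $\Omega_1$ there are thus integers $k_i\ge0$, with $\sum_ik_i\le CN$, such that $|\nabla_iV(q_t)|^2\le2^{k_i}$ for all $i$ and $t\le1$. There are at most $\e^{CN}$ such sequences. Fix one, let $\Omega'\subset\Omega_1$ be the event that these bounds hold, and set
\[
t_i=1-2^{-k_i},\qquad b_i(t)=\nabla_iV(q_t)\,\one_{\{t\ge t_i,\ |\nabla_iV(q_t)|^2\le2^{k_i}\}} .
\]
Then $\int_0^1|b|^2dt\le N$. By Girsanov's theorem, $\widetilde B_t=B_t-(2\xi T)^{-1/2}\int_0^tb$ is a Brownian motion under a probability $\widetilde\PP$ such that $\PP(F)\le\e^{CN}\widetilde\PP(F)^{1/2}$ for all events $F$ up to time $1$.

Lift the positions to $\mathbb{R}^3$. Let $Y_i\in\mathbb{R}^6$ be the state at time $1$ of the Langevin dynamics without forces, started from the state of particle $i$ at time $t_i$ and driven by $\widetilde B_i$. On $\Omega'$ we have $X_1=(Y_i)_i$. Order the particles by increasing $t_i$. Under $\widetilde\PP$, condition on the past up to $t_i$ and on all the $\widetilde B_j$ with $j\ne i$. This determines the earlier $Y_j$, while $Y_i$ is Gaussian with a density bounded by $C(1-t_i)^{-6}$. The joint density of the $Y_i$ is therefore at most $\prod_iC2^{6k_i}\le\e^{CN}$. Summing over the sequences $(k_i)$, we obtain
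\[
\PP(X_1\in S',\ \Omega_1)\le\e^{CN}|S'|^{1/2}\qquad\text{for Borel }S'\subset\mathbb{R}^{6N}.
\]

Take for $S'$ the set of lifts of states in $S\cap\{H\le M_1N\}$ which satisfy $\sum_i|q_i-q_i(0)|\le CN$. The last condition holds on $\Omega_1$. A given state has at most $\e^{CN}$ relabelled lifts in $S'$. Indeed, there are at most $\e^{CN}$ ways to assign a lifted cell to each label, and then at most $\prod_Qn_Q!\le\e^{CN}$ ways to assign the particles. Hence
\[
|S'|\le\frac{\e^{CN}}{N!}\,|S\cap\{H\le M_1N\}|\le\e^{CN}\pi_T(S),
\]
which proves~\eqref{eq:smooth}.

\paragraph{Truncation of the potential.}
Relabel the particles uniformly at random. By~\eqref{eq:smooth}, the law of $X_1$ on $\Omega_1$ then has a symmetric density with respect to $\pi_T$. Apply~\eqref{eq:smooth} to the set where this density exceeds $\e^{C_1N}$, with $C_1$ large. After discarding a mass at most $\e^{-2N}$, the law of $X_1$ has a symmetric density bounded by $\e^{C_1N}$. By invariance of $\pi_T$, this bound persists at all later times.

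Choose $M'\ge M_1$ large. By~\eqref{eq:Z} and~\eqref{eq:doob}, the retained trajectories on which $H$ exceeds $M'N$ during a given interval of length at most $\e^N$ have mass at most $\e^{-2N}$. This proves the last assertion of the theorem.

Let $\widetilde V=\vartheta(V-M'N)+M'N$, where $\vartheta$ is a fixed smooth concave function, equal to the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Then $\widetilde V$ is smooth on $\cD^N$, $\widetilde V\le V$ and $|\nabla^2\widetilde V|\le N^4$. Let $\widetilde\pi$ have density $\e^{-\beta(|p|^2/2+\widetilde V)}$, divided by the normalizing constant of $\pi_T$. Thus $\widetilde\pi\ge\pi_T$, with equality on $\{V\le M'N\}$. For $M'$ large,
\begin{equation}
\label{eq:tail}
\e^{2C_1N}\,\widetilde\pi(V>M'N)\le\e^{-N}.
\end{equation}
On the interval of length $N^{\kappa_0+6}$ ending at time $t$, we may replace $V$ by $\widetilde V$ at the price of another mass $\e^{-2N}$. Densities with respect to $\widetilde\pi$ then solve
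\[
\partial_th=-p\cdot\nabla_qh+\nabla\widetilde V\cdot\nabla_ph+\xi(T\Delta_ph-p\cdot\nabla_ph).
\]
They are symmetric and satisfy $0\le h\le\e^{C_1N}$ and $\int h\,d\widetilde\pi\le1$. Norms and scalar products below are those of $\mathrm L^2(\widetilde\pi)$. By the Cauchy-Schwarz inequality, \eqref{eq:relax} with $\kappa=\kappa_0+7$ will follow if $\|h\|\le\e^{\varepsilon N}$ after a time $N^{\kappa_0+6}$.

\paragraph{Hypocoercive estimate.}
We use a functional of the type introduced in~\cite{Herau,Villani}. By approximation, we may assume that the initial density has bounded derivatives of all orders. This property is propagated, and justifies the integrations by parts. They give
\begin{align*}
\tfrac d{dt}\|h\|^2&=-2\xi T\|\nabla_ph\|^2,\\
\tfrac d{dt}\|\nabla_ph\|^2&=-2\xi T\|\nabla_p^2h\|^2-2\langle\nabla_ph,\nabla_qh\rangle-2\xi\|\nabla_ph\|^2,\\
\tfrac d{dt}\langle\nabla_ph,\nabla_qh\rangle&=-2\xi T\langle\nabla_p^2h,\nabla_p\nabla_qh\rangle-\|\nabla_qh\|^2+\langle\nabla_ph,\nabla^2\widetilde V\nabla_ph-\xi\nabla_qh\rangle,\\
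\tfrac d{dt}\|\nabla_qh\|^2&=-2\xi T\|\nabla_p\nabla_qh\|^2+2\langle\nabla_qh,\nabla^2\widetilde V\nabla_ph\rangle .
\end{align*}
Measure time from the start of the interval, put $s=\min(t,N^{-2})$, and define
\[
F=s\|\nabla_ph\|^2+\frac{s^2}2\langle\nabla_ph,\nabla_qh\rangle+\frac{s^3}8\|\nabla_qh\|^2 .
\]
This quadratic form is nonnegative, so the terms of $F'$ with second derivatives of $h$ have a nonpositive sum. Since $s^2|\nabla^2\widetilde V|\le1$,
\[
F'\le-\frac{s^2}8\|\nabla_qh\|^2+C\|\nabla_ph\|^2+Cs\|\nabla_ph\|\|\nabla_qh\|\le-\frac{s^2}{16}\|\nabla_qh\|^2+C\|\nabla_ph\|^2 .
\]
For a small constant $c_0$, the functional $\mathcal N=\|h\|^2+c_0F$ therefore satisfies
\[
\mathcal N'\le-c\big(\|\nabla_ph\|^2+s^2\|\nabla_qh\|^2\big),\qquad\mathcal N(0)\le\e^{C_1N}.
\]

Let $g(q)$ be the Gaussian average of $h$ over $p$. The Gaussian Poincar\'e inequality gives $\|h\|^2\le T\|\nabla_ph\|^2+\|g\|^2$. Apply Theorem~\ref{thm:ineq} to $g$, with $M'$ in place of $M$. The contributions of $\{V>M'N\}$ are bounded by~\eqref{eq:tail}. We obtain
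\[
\mathcal N\le2N^{\kappa_0}\big(\|\nabla_ph\|^2+\|\nabla_qh\|^2\big)+2\e^{\varepsilon N}.
\]
Thus $\mathcal N'\le-cN^{-\kappa_0-4}(\mathcal N-2\e^{\varepsilon N})$ for $t>N^{-2}$. By Gronwall's lemma, $\|h\|^2\le3\e^{\varepsilon N}\le\e^{2\varepsilon N}$ at time $N^{\kappa_0+6}$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}

We may assume that $\delta\le1$. By~\eqref{eq:Z}, we may also enlarge $M$ so that $\pi_T(H>(M-1)N)\le\e^{-N}$ for $T\in I$. Let $M'\ge M$ be given by Theorem~\ref{thm:relax}, and put $\tau=N^\kappa$.

\paragraph{One window at a constant temperature.}
Consider the dynamics at a constant temperature $T\in I$, started with $H\le MN$. There is $c_1>0$ such that the following properties hold with probability at least $1-\e^{-c_1N}$:
\begin{itemize}
\item[(a)] $H\le M'N$ on $[0,3\tau]$;
\item[(b)] $H\le(M-1)N$ at time $\tau$;
\item[(c)] if $|T-\bar T|\le c_1$, the state is within distance $1/(2N)$ of $S$ on $[\tau,3\tau]$.
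\end{itemize}
Properties (a) and (b) follow from Theorem~\ref{thm:relax}. For (c), \eqref{eq:Z} gives $\pi_T(S^c)\le2\e^{-\delta N/2}$ when $c_1$ is small. Apply~\eqref{eq:relax} to $S^c$, with $\varepsilon=\delta/8$, on a time grid of mesh $N^{-5}$. The grid has polynomially many points. Between consecutive points, the drift is at most $N^2$ under~(a). The noise moves the state by more than $1/(4N)$ with probability at most $CN\e^{-cN^2}$.

\paragraph{Freezing the temperature.}
The temperature enters the diffusion coefficient, so Girsanov's theorem does not apply directly. We first rescale both the momenta and the time. Let $t_0$ be a stopping time, and work conditionally on the past, on the event that $H(X_{t_0})\le MN$ and $H\le(M'+1)N$ up to $t_0$. Set
\[
\lambda_t=\Big(\frac{T_t}{T_{t_0}}\Big)^{1/3},\qquad s=\int_{t_0}^t\lambda_{t'}\,dt',\qquad u=\frac p\lambda .
\]
In the time $s$, and with $\dot\lambda=d\lambda/dt$, there is a Brownian motion $\widehat B$ such that
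\[
dq=u\,ds,\qquad du=-\frac{\nabla V(q)}{\lambda^2}\,ds-\Big(\frac\xi\lambda+\frac{\dot\lambda}{\lambda^2}\Big)u\,ds+\sqrt{2\xi T_{t_0}}\,d\widehat B_s .
\]
Stop this process at $s=3\tau$, or earlier if $H(q,u)$ reaches $M'N+1$. Since $T_t\in I$, the factor $\lambda$ is bounded above and below. Before stopping, \eqref{eq:slow} thus gives $|\dot\lambda|\le CN^{-2\kappa}$ and $|\lambda-1|\le CN^{-\kappa}$.

The drift then differs from that of the Langevin dynamics at temperature $T_{t_0}$ by at most $N^{2-\kappa}$. The time integral of the squared difference is at most $3N^{4-\kappa}=o(1)$. By Girsanov's theorem and the Cauchy-Schwarz inequality, the probability of any event for the stopped process is at most twice the square root of its probability at constant temperature. Hence $(q,u)$ satisfies (a)--(c), with $T=T_{t_0}$, with conditional probability at least $1-2\e^{-c_1N/2}$. On this event, $|p-u|\le1/(2N)$ and $|H(q,p)-H(q,u)|\le1$.

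\paragraph{Iteration.}
Start from $t_0=0$, and let $t_{j+1}$ be the time corresponding to $s=\tau$ in the window started at $t_j$. By (a) and (b), the conditions for starting a new window hold at $t_{j+1}$. Since $\lambda=1+o(1)$, we have $t_{j+1}-t_j=\tau(1+o(1))$. The part $s\in[\tau,3\tau]$ of the $j$-th window therefore covers $[t_{j+1},t_{j+2}]$. If $|T_t-\bar T|\le c_1/2$ at some time of this window, then $|T_{t_j}-\bar T|\le c_1$, and (c) applies. A union bound over at most $\e^{cN}$ windows, with $c=c_1/5$, concludes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\zeta$ be the first time at which $T_t$ reaches an endpoint of $I$, and keep $T_t$ constant after $\zeta$. Since $|A|\le C(|H|+N)$, condition~\eqref{eq:slow} holds after enlarging $M$.

\paragraph{Proof of (ii).}
For each $\bar T\in I$, Proposition~\ref{prop:eq} allows us to apply Theorem~\ref{thm:slow} to $\cS_{\varepsilon/2}(\bar T)$. This gives a neighbourhood of $\bar T$, independent of $N$, whose radius we may take smaller than $\varepsilon$. Finitely many of these neighbourhoods cover $I$. By~\eqref{eq:stab}, moving a state of energy $O(N)$ by $O(1/N)$ changes $H/N$, $|p|^2/N$ and $P_{aa}$ by $o(1)$. This proves~(ii) for the process just defined, together with the bound $H\le CN$.

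\paragraph{Proof of (i) and (iii).}
We may assume that $\varepsilon$ is smaller than the distance from $\cT$ to the endpoints of $I$. The set $\{T\in I:\dist(T,\cT)\ge\varepsilon\}$ is the disjoint union of a compact set $I_-$ on which $\cA_+<0$ and a compact set $I_+$ on which $\cA_->0$. We have $T_{\min}\in I_-$ and $T_{\max}\in I_+$. By semicontinuity, there is $\eta>0$ such that $\cA_+\le-2\eta$ in a neighbourhood of $I_-$, and $\cA_-\ge2\eta$ in a neighbourhood of $I_+$.

Apply~(ii) with a sufficiently small accuracy. With probability at least $1-\e^{-cN}$, for $2N^\kappa\le t\le\min(\zeta,\e^{cN})$,
\begin{equation}
\label{eq:drift}
\frac{dT_t}{dt}\ge\eta\nu\quad\text{if }T_t\in I_-,\qquad
\frac{dT_t}{dt}\le-\eta\nu\quad\text{if }T_t\in I_+ .
\end{equation}
At $t=\zeta$ the derivative is taken from the left. Before time $2N^\kappa$, the temperature moves by at most $CN^{-\kappa}$. Afterwards, \eqref{eq:drift} prevents it from reaching an endpoint of $I$. Hence $\zeta>\e^{cN}$, which is~(i).

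The function $t\mapsto T_t$ is $\mathrm C^1$, and its derivative has a fixed nonzero sign at each level in $I_-\cup I_+$. Each such level is therefore visited at most once during $[2N^\kappa,\e^{cN}]$. By~\eqref{eq:drift}, the total time spent in $I_-\cup I_+$ is at most $2N^\kappa+|I|/(\eta\nu)\le C/\nu$. This is~(iii).

\paragraph{The case of a unique Hugoniot temperature.}
If $\cT=\{T^*\}$, then $I_-=[T_{\min},T^*-\varepsilon]$ and $I_+=[T^*+\varepsilon,T_{\max}]$. By~\eqref{eq:drift}, the temperature lies in $(T^*-\varepsilon,T^*+\varepsilon)$ at some time in $[2N^\kappa,C/\nu]$, and it cannot leave this interval before $\e^{cN}$.

Finally, let $c'$ be the constant of Theorem~\ref{thm:slow} for $\delta=\varepsilon$. Apply the previous conclusion with accuracy $\min(\varepsilon,c')$, and Theorem~\ref{thm:slow} with $\bar T=T^*$. This proves~\eqref{eq:unique}. \qed

\end{document}
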